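# House-Swapping with a Linear Number of Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the strict core of a house-swapping market with $n$ agents and $m\ge2$ house types. When agents rank types strictly ("objective indifferences"), the algorithm of Sandholtz and Tai (2023) asks up to $nm$ questions of the form "which of these types do you like best?" We show that $n+m-2$ questions suffice, and that no deterministic algorithm can guarantee fewer, whatever the endowment. Counting a question as one operation, the running time is $O(n)$. With arbitrary ties, the same number of questions suffices if an answer lists all tied favorites, and the strict core can be computed from preference lists in time $(nm)^{1+o(1)}$. A variant asks $3n$ questions in $3m$ rounds. We prove that this many rounds is nearly unavoidable. Even with randomization and arbitrary messages, every protocol needs $\Omega(m/\log^3m)$ rounds or $\Omega(m^2/\log^5m)$ bits in the worst case.

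## 1 Introduction

In the market of Shapley and Scarf (1974), each agent owns one house and may trade it for another. With strict preferences, Top Trading Cycles (TTC) finds the only strict core allocation (Roth and Postlewaite, 1977). With ties, there may be no such allocation. Quint and Wako (2004) characterize existence and decide it in time $O(n^3)$ for $n$ agents. Plaxton (2012) gives a strict-core-selecting mechanism with the same running time. Saban and Sethuraman (2013) give one that is faster when ties are short, but still cubic in general. Schlotter and Mendoza-Cadena (2026) obtain a polynomial algorithm for partial orders.

Sandholtz and Tai (2023) consider $m$ house types that all agents rank strictly. Their algorithm, House Top Trading Segments (HTTS), runs in time $O(m^2+mn)$. It has up to $m$ steps, and each step uses every remaining agent's favorite remaining type. Cechlárová and Fleiner (2010) had studied competitive equilibrium in this model by a closely related method. Cechlárová and Jelínková (2011) implemented that method in time linear in the length of the preference lists, which can be $nm$.

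We determine how much must be asked of the agents, and how many rounds of asking are needed. There are three results.

First, $n+m-2$ questions about favorite types suffice, even with arbitrary ties. Under objective indifferences the remaining work is $O(n)$. With arbitrary ties the algorithm runs in almost linear time on preference lists, which lowers the cubic bound for finding a strict core allocation to $n^{2+o(1)}$.

Second, $n+m-2$ is exactly optimal among deterministic algorithms, for every endowment. In particular, computing the TTC allocation takes exactly $2n-2$ questions in the worst case.

Third, a linear number of questions can be asked in $O(m)$ rounds, but any protocol with substantially fewer rounds needs nearly $m^2$ bits. This holds already in the Shapley–Scarf market, where $O(m^2\log m)$ bits would reveal every ranking in a single round. Zheng and Garg (2019) show that TTC is CC-hard, and they compute it in $O(n)$ rounds in which each agent broadcasts $O(\log n)$ bits. Our bound shows unconditionally that their round count is optimal up to a factor $O(\log^6n)$. Rounds of similar queries have been studied for bipartite matching by Mehra, Mukhopadhyay and Shah (2026).

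Several tools are borrowed. Our algorithm is the path-based search of Gabow (2000), run on a graph that is revealed as the search proceeds. Searches of this kind appear in Abraham et al. (2004) and in Cechlárová and Jelínková (2011). For objective indifferences, an $O(n)$ question count could also be extracted from the former, since TTC with fixed tie-breaking selects the strict core there (Sandholtz and Tai, 2026). What we add on the algorithmic side is the exact count and the treatment of ties. The round bound uses pointer chasing (see Nisan and Wigderson, 1993) and a lifting theorem of Chattopadhyay et al. (2021). Its main new ingredient is a market whose trading cycles carry out a long sequence of memory look-ups.

## 2 Model

A market $(I,H,E,\succsim)$ has a set $I$ of $n$ agents and a set $H$ of $m\ge2$ house types. Agent $i$ owns one house of type $E(i)$. Every type has an owner, so $m\le n$. Agent $i$ has a complete and transitive preference $\succsim_i$ over $H$. The market has **objective indifferences** if no agent is indifferent between two distinct types.

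**Definition 1.** A map $\mu:I'\to H$ is **feasible** for $I'\subseteq I$ if $|\mu^{-1}(h)|=|E^{-1}(h)\cap I'|$ for all $h$. An **allocation** is a map that is feasible for $I$.

**Definition 2.** A coalition $I'$ **blocks** an allocation $\mu$ if some $\mu'$ feasible for $I'$ satisfies $\mu'(i)\succsim_i\mu(i)$ for all $i\in I'$, with at least one preference strict. The **strict core** is the set of allocations that no coalition blocks.

The endowment is public and preferences are private. For nonempty $S\subseteq H$, let $B_i(S)$ be the set of $i$'s most preferred types in $S$. A **question** is a pair $(i,S)$, and its answer is $B_i(S)$. Under objective indifferences an answer is a single type. A **round** is a batch of questions chosen from the answers of earlier rounds.

We also consider **broadcast protocols**. In each round, agents simultaneously post messages on a public board. A message may depend in any way on its sender's preference, the earlier rounds, and public random coins. The earlier rounds and the coins fix the length of each message, which may be zero. The output is read from the board.

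All counts of questions, rounds and bits are worst-case counts.

## 3 Directed Graphs

A nonempty set of vertices is **strongly connected** if any two of its members can reach each other within the set. It is a **sink component** if, in addition, no arc leaves it. Every nonempty finite directed graph has a sink component.

For $R\subseteq H$, let $D(R)$ be the graph on $R$ with an arc $(E(i),h)$ whenever $E(i)\in R$ and $h\in B_i(R)$. We will use the following fact:

$$
\text{if }R\subseteq R'\text{ and }B_i(R')\cap R\ne\emptyset,\text{ then }B_i(R)=B_i(R')\cap R.\tag{1}
$$

In particular, as types are removed, an arc survives as long as both its ends do.

A **segmentation** is an ordered partition $(H_1,\dots,H_K)$ of $H$ in which each **segment** $H_d$ is a sink component of $D(R_d)$, where $R_d=H_d\cup\dots\cup H_K$. Removing sink components one after another always produces a segmentation. Given one, put

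$$C_i=B_i(R_d)\subseteq H_d\qquad\text{for }E(i)\in H_d.$$

## 4 Results

The algorithm explores one chain of favorites at a time. It returns to an agent only when everything she last named has left the market.

Each type is *unseen*, *open* or *removed*, and $R$ is the set of types not yet removed. The open types are divided into *blocks*, which are kept on a stack. The *leader* of a block is its earliest opened type.

**Algorithm 1.**

*Step 1.* Initially all types are unseen. While there is an unseen type $h$, run the following procedure, Visit($h$).

- **(a)** Open $h$ and push the block $\{h\}$.
- **(b)** For each owner $i$ of $h$ in turn:
  - **(i)** Set $A_i=B_i(R)$. This takes one question, or none if $|R|=1$.
  - **(ii)** Handle each $h'\in A_i$ in turn. If $h'$ is unseen, run Visit($h'$). Otherwise, if $h'$ is open, merge its block with all blocks above it.
  - **(iii)** If $A_i\cap R=\emptyset$, return to (i) with the same agent.
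- **(c)** If $h$ is a leader, pop its block, remove that block from $R$, and record it as the next segment.

*Step 2.* Let $C_i$ be the part of the final $A_i$ that lies in the segment of $E(i)$. Return an allocation with $\mu(i)\in C_i$ for all $i$, or report that there is none.

**Theorem 1.** *Let $(I,H,E,\succsim)$ be a market, with ties allowed.*

1. *Step 1 produces a segmentation and its sets $C_i$. The strict core consists exactly of the allocations with $\mu(i)\in C_i$ for all $i$. In particular, it has at most one element under objective indifferences.*
2. *Algorithm 1 asks at most $\min\{n+K-1,\ n+m-2\}$ questions, where $K$ is the number of segments.*
3. *Under objective indifferences it runs in time $O(n)$, counting each question as one operation. For arbitrary preferences given as ordered lists of indifference classes, it runs in deterministic time $\Lambda^{1+o(1)}$, including the time to answer questions. Here $\Lambda\le nm$ is the number of pairs $(i,h)$ such that $i$ likes $h$ at least as much as the types in $C_i$.*
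4. *A batched version asks at most $3n$ questions in at most $3m$ rounds.*

The characterization in Claim 1 is that of Quint and Wako (2004), written for house types. The next two theorems show that Claim 2 is exactly optimal and that Claim 4 is nearly so.

**Theorem 2.** *Fix any $I$, $H$ and $E$. Suppose a deterministic algorithm finds the strict core allocation, or reports that there is none, on every profile with objective indifferences. Then it asks at least $n+m-2$ questions on some such profile.*

**Theorem 3.** *There are constants $c,m_0>0$ such that, for all $n\ge m\ge m_0$, some endowment has the following properties. The task is to decide whether the strict core is empty if $n>m$, and to find one specified agent's strict core assignment if $n=m$. It must be solved with probability at least $2/3$ on every profile with objective indifferences.*

1. *Every randomized algorithm that asks questions uses at least $cm/\log^3m$ rounds or at least $cm^2/\log^6m$ questions.*
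2. *Every randomized broadcast protocol uses at least $cm/\log^3m$ rounds or at least $cm^2/\log^5m$ bits.*

*Remark 1.* On explicit lists with objective indifferences, Algorithm 1 only matches the known linear-time bound. It saves time when favorites can be found without lists. Suppose that types and agents are points in the plane, and that each agent ranks types by distance, without ties. The data structure of Chan (2020) supports insertions, deletions and nearest-neighbor queries on $m$ points in amortized time $O(\log^4m)$ each. Storing $R$ in it gives total time $O(n\log^4m)$.

*Remark 2.* If $n=m$ and each agent posts $O(\log n)$ bits per round, Claim 2 of Theorem 3 forces $\Omega(n/\log^6n)$ rounds.

**Example 1.** We run Algorithm 1 on the example of Sandholtz and Tai (2023).

| Agent | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Owns | $h_1$ | $h_2$ | $h_2$ | $h_3$ | $h_4$ |
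| Ranking begins | $h_2$ | $h_1$ | $h_3,h_2$ | $h_4$ | $h_3$ |

Start with Visit($h_1$). The answers of agents 1 and 2 create the block $\{h_1,h_2\}$. Agent 3 names $h_3$. The answers of agents 4 and 5 then create the block $\{h_3,h_4\}$, which is removed. Only agent 3 is asked again, and she names $h_2$. The allocation is $(h_2,h_1,h_2,h_4,h_3)$, found with $n+K-1=6$ questions.

### 4.1 Proof of Theorem 1

We first prove the Quint–Wako characterization in the form we need. The main point after that is that removing a segment causes at most one repeated question.

**Lemma 1.** *For any segmentation, an allocation $\mu$ is in the strict core if and only if $\mu(i)\in C_i$ for all $i$.*

*Proof.* Write $d(h)$ for the index of the segment containing $h$.

Suppose $\mu(i)\in C_i$ for all $i$. Then $h\succsim_i\mu(i)$ implies $d(h)\le d(E(i))$, and $h\succ_i\mu(i)$ implies $d(h)<d(E(i))$. A coalition $I'$ blocking with $\mu'$ would therefore satisfy

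$$\sum_{i\in I'}d(\mu'(i))<\sum_{i\in I'}d(E(i)).$$

Feasibility makes these sums equal, so no coalition blocks.

Conversely, let $\mu$ be in the strict core. Assume inductively that $\mu(i)\in C_i$ for the owners of $H_1\cup\dots\cup H_{d-1}$. They use up all houses of those types, so an agent $i$ with $E(i)\in H_d$ has $\mu(i)\in R_d$.

Suppose $\mu(i)\notin C_i$. Choose $h\in C_i$ and a simple path from $h$ to $E(i)$ within $H_d$, possibly of length zero. Together with the arc $(E(i),h)$, it forms a cycle of $D(R_d)$. For each arc choose an agent who generates it, using $i$ for $(E(i),h)$. These agents own distinct types. Trading along the cycle gives each of them a favorite type in $R_d$. Nobody loses and $i$ gains, a contradiction. ∎

*Proof of Claim 1.* Call a type *active* while its Visit is in progress. Blocks are consecutive intervals of the open types, in order of opening. The algorithm maintains two invariants.

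- Every active type is open, and every leader is active. Consequently the latest active type lies in the top block.
- Every block is strongly connected in $D(R)$, and every block except the top one has an arc to the next block above it.

For the first invariant, a new leader is active when it is pushed, and merging creates no new leader. When a leader's Visit ends, its block is on top and is popped. The other members of that block were opened later, so they are no longer active.

For the second, handling a type $h'\in A_i\cap R$ in Visit($h$) exhibits an arc $(h,h')$ of $D(R)$, by (1). This arc starts in the top block. If $h'$ is unseen, the arc leads to the new block. If $h'$ is open, it closes a cycle through all the merged blocks. By (1), removals destroy no arcs between open types.

Once $h'$ has been handled, it is either removed or in the block of $h$. This is clear if $h'$ was already open or removed. If it was unseen and is still open, then it was opened after $h$, and $h$ is again in the top block.

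Now suppose a block $S$ is about to be popped, and let $E(i)\in S$. When $i$ last passed (iii), every member of $A_i$ was removed or in the block of $E(i)$, and at least one was in that block. Blocks only grow until they are popped. Hence $\emptyset\ne A_i\cap R\subseteq S$, and (1) gives $B_i(R)=A_i\cap S$.

Thus $S$ is a sink component of $D(R)$, and Step 2 uses the correct sets $C_i$. Lemma 1 completes the proof. ∎

*Proof of Claim 2.* Suppose that (iii) sends an owner $i$ of $h$ back to (i). Let $h'$ be the first member of $A_i$ that was handled. It belonged to $R$ when its handling began. It did not join the block of $h$, because that block has not been popped. So $h'$ was unseen, and it was removed in (c) of Visit($h'$) as the leader of a segment.

Charge the repetition to this segment. Each type is visited once, so no segment is charged twice. The last segment is not charged, because $h$ remains after a charged segment is removed. Therefore (i) is executed at most $n+K-1$ times.

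This count exceeds $n+m-2$ only if $K=m$ and every segment but the last is charged. In that case, the repetition charged to $H_{m-1}$ occurs when $|R|=1$ and needs no question. ∎

*Proof of Claim 3.* Keep the open types in an array in order of opening, and keep the leaders' positions on a stack. A merge pops leaders from this stack, and each leader is popped once. Apart from answering questions, Step 1 thus takes time proportional to $n$ plus the total size of all answers.

Under objective indifferences that size is less than $2n$. Each $C_i$ is a singleton, so Step 2 only compares the demand for each type with its supply. The total time is $O(n)$.

For list input, answer a question by advancing along the agent's list to the first class that meets $R$. She is asked again only after that whole class has been removed. Each class is therefore scanned at most once, and no class after the one containing $C_i$ is scanned. Step 1 takes time $O(\Lambda)$.

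Step 2 is a maximum flow problem. Join a source to each agent $i$, and $i$ to each type in $C_i$, by arcs of capacity one. Join each type $h$ to a sink by an arc of capacity $|E^{-1}(h)|$. The desired allocations are the integral flows of value $n$.

Van den Brand et al. (2023) compute an integral maximum flow in a network with $M$ arcs and polynomially bounded integer capacities in deterministic time $M^{1+o(1)}$. Here $M=O(\Lambda)$. ∎

*Proof of Claim 4.* When (i) needs a new answer, ask the current agent and the following owners of the same type in one round, up to $\lceil n/m\rceil$ agents in all. Use their answers in order. If handling an answer starts a recursive Visit, discard the unused answers and call the batch *interrupted*. During (b), the set $R$ changes only inside recursive calls. So every answer is current when it is taken up in (i).

There are at most $m-1$ recursive calls, and hence at most $m-1$ interrupted batches. They contain at most $(m-1)\lceil n/m\rceil\le2n$ questions.

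A repetition requires a recursive call, so an uninterrupted batch finishes all of its agents. These batches contain at most $n$ questions in total. At most $m$ of them are full, and at most one per type is not full. ∎

### 4.2 Proof of Theorem 2

We answer as an adversary who gradually builds a list $h_1,h_2,\dots$ that will begin every agent's ranking. Let $U$ be the set of types not yet listed. Questions with $|S|=1$ reveal nothing, and we ignore them.

While $|U|>2$, answer $(i,S)$ as follows. If $S$ contains a listed type, name the earliest one. Otherwise choose $h\in S\setminus\{E(i)\}$, append it to the list, and name it. Call this second kind a *listing question*.

When only two types $u,u'$ are unlisted, fix the following profile and answer truthfully from then on. If the algorithm stops sooner, first extend the list arbitrarily to length $m-2$.

Everyone ranks $h_1,\dots,h_{m-2}$ first, in that order. One owner of $u$ prefers $u'$ to $u$, and one owner of $u'$ prefers $u$ to $u'$. The other owners of these two types prefer their own. The remaining agents rank $u$ above $u'$.

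All answers agree with this profile. It has the segmentation $\{h_1\},\dots,\{h_{m-2}\},\{u,u'\}$. By Lemma 1, the algorithm must output the allocation $\mu$ in which the two distinguished owners swap and everyone else stays.

*Each owner $i$ of a listed type has answered some question with $E(i)$.* Otherwise, moving $E(i)$ to the bottom of her ranking changes no answer. She and any owner of $u$ would then block $\mu$ by swapping.

*Each owner $i$ of $u$ or $u'$ has been asked about the set $\{u,u'\}$.* Otherwise, reversing these two types in her ranking changes no answer. If $i$ trades under $\mu$, she would then block alone. If she does not, she would block together with the distinguished owner of the other type.

This gives one question for each of the $n$ agents, and none of these is a listing question. Moreover, a question about $\{u,u'\}$ asked while $|U|>2$ would have listed one of the two types. So the algorithm also asked all $m-2$ listing questions. ∎

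### 4.3 Proof of Theorem 3

We start from a problem that needs many rounds, namely following one point through a sequence of permutations. We then build a market that solves it.

Let $N=2^L$, and call the elements of $\{0,1\}^L$ *addresses*. A *table* is a sequence of maps $\pi_1,\dots,\pi_N$ from addresses to addresses. Its *trajectory* is given by $a_0=0^L$ and $a_t=\pi_t(a_{t-1})$. Its *target bit* is the first bit of $a_N$.

For a binary string $v$ with $0\le|v|\le L$, put

$$\kappa_v=6\cdot2^{L-|v|}+L+8.$$

A table is *spread* if each such $v$ is a prefix of $a_t$ for at most $\kappa_v$ values of $t\in\{0,\dots,N-1\}$.

**Lemma 2.** *Let $\pi_1,\dots,\pi_N$ be independent uniformly random permutations.*

1. *The table is spread with probability at least $127/128$.*
2. *Suppose an algorithm reads at most $Q$ entries $\pi_t(a)$ in at most $r$ rounds and finds the target bit with probability at least $0.65$. Then $r+12Q/N\ge N/5$.*

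*Proof.* The addresses $a_1,\dots,a_{N-1}$ are independent and uniform. The condition fails at $v$ only if at least $\kappa_v$ of them begin with $v$. This has probability at most

$$\binom N{\kappa_v}2^{-|v|\kappa_v}\le\left(\frac{e\,2^{L-|v|}}{\kappa_v}\right)^{\kappa_v}\le2^{-L-8}.$$

There are fewer than $2^{L+1}$ strings $v$, which proves the first part.

For the second part, we may fix the algorithm's coins. After each round, disclose in full every permutation of which at least $N/10$ entries have been read. At most $10Q/N$ permutations are disclosed. Conditional on all entries known at the end of a round, the permutations are independent, and each is uniform among those agreeing with its known entries.

Suppose that some trajectory entry $\pi_t(a_{t-1})$ is unknown, and let $\tau$ be the least such $t$. Then $a_{\tau-1}$ is known and $\pi_\tau$ is undisclosed, so $a_\tau$ is uniform on more than $9N/10$ addresses. Each later $a_t$ is the image of $a_\tau$ under a permutation independent of it. Hence, conditionally,

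$$\Pr[a_t=a]\le\frac{10}{9N}\qquad\text{for all }t\ge\tau\text{ and all }a.\tag{2}$$

Taking $\tau$ at the start of each round, a trajectory entry can become known in three ways.

- It is read and has index $\tau$. This happens at most $r$ times.
- It is read and has a larger index. By (2), this happens at most $10Q/(9N)$ times in expectation.
- Its permutation is disclosed. This happens at most $10Q/N$ times.

By Markov's inequality, all $N$ trajectory entries become known with probability $P\le(r+12Q/N)/N$. If they do not, (2) with $t=N$ shows that any guess is correct with probability at most $5/9$. Thus $0.65\le5/9+4P/9$, which gives $P>1/5$. ∎

We next divide the table between two inputs $x$ and $y$. Fix $b\ge1$. For each $1\le t\le N$, address $a$ and $1\le j\le L$, take strings $x_{t,a,j},y_{t,a,j}\in\{0,1\}^b$. The pair $(x,y)$ *encodes* the table in which bit $j$ of $\pi_t(a)$ is the inner product $\langle x_{t,a,j},y_{t,a,j}\rangle$ modulo 2.

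**Lemma 3.** *There is a set of $O(NL^2b)$ types, containing a special type $u$, for which the following holds. Give $u$ any positive number of owners, and give every other type one owner. Then each $(x,y)$ determines a profile with objective indifferences such that:*

1. *The agents fall into two fixed groups. Rankings in one group depend only on $x$, and rankings in the other only on $y$.*
2. *For each question there is a pair $(t,a)$, independent of $(x,y)$, such that the answer depends only on the strings $x_{t,a,j}$ and $y_{t,a,j}$ with $1\le j\le L$.*
3. *Suppose the encoded table is spread. If $u$ has several owners, the strict core is nonempty exactly when the target bit is 1. If $u$ has one owner, she keeps her house in the strict core exactly when the target bit is 1.*

*Proof.* The market contains a binary tree whose leaves are the addresses. Agents at leaf $a$ store the entries $\pi_t(a)$ in their rankings. Trading cycles read the bits of $a_t$ at leaf $a_{t-1}$ and use them to set switches leading to leaf $a_t$. An agent can trade only once, so each tree node comes in several copies.

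*Inner products.* We use a small permutation program in the style of Barrington (1989) and Ben-Or and Cleve (1992). A *state* is a two-bit string $\sigma=\sigma_1\sigma_2$. For each $(t,a,j)$, define bijections $\gamma_{t,a,j,s}$ of the four states, for $1\le s\le3b$, with arithmetic modulo 2:

- For $s=3k-2$ and $s=3k$, add bit $k$ of $x_{t,a,j}$ to $\sigma_2$.
- For $s=3k-1$, add $\sigma_2$ times bit $k$ of $y_{t,a,j}$ to $\sigma_1$.

Applied in order, these maps preserve $\sigma_2$. When $\sigma_2=0$, they add bit $j$ of $\pi_t(a)$ to $\sigma_1$.

*Agents.* We identify each type other than $u$ with its owner. We specify only the beginning of each ranking, and the other types follow in a fixed order.

A *lane* is a label with a length. For each $1\le j\le L$ there are two kinds:

- *write lanes* $(j,0)$ and $(j,1)$, of length $j-1$;
- *read lanes* $(j,s,\sigma)$, of length $L$, for each $1\le s\le3b$ and state $\sigma$.

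Each string $v$ with $|v|\le L$ has $\kappa_v$ numbered *stations*. Each of them contains an *entry agent* $e_\lambda$ for every lane $\lambda$ of length at least $|v|$. Write $[v,\lambda]$ for the list of entry agents for $\lambda$ at the stations of $v$, in numerical order. Write $\varepsilon$ for the empty string.

There are also *relay agents* $q(t,j,s,\sigma)$ for $0\le t\le N$, $1\le j\le L$, $0\le s\le3b$ and each state $\sigma$.

Consider a station of $v$ with $|v|=j-1<L$. Let $\lambda_1,\dots,\lambda_p$ be the lanes longer than $|v|$. The station has its own further agents $f_1,\dots,f_p$, $g_1,\dots,g_{p+1}$ and $w$. Their rankings are as follows, where $1\le k\le p$.

| Agent | Ranking begins |
|---|---|
| $e_{\lambda_k}$ | $f_k$, then $[v1,\lambda_k]$ |
| $f_k$ | $g_k$, then $[v0,\lambda_k]$ |
| $g_k$ | $g_{k+1},\ f_k$ |
| $e_{(j,0)}$ | $w,\ g_{p+1}$ |
| $e_{(j,1)}$ | $w,\ g_1$ |
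| $w$ | $q(0,j,0,00),\ q(1,j,0,00),\dots,q(N,j,0,00)$ |
| $g_{p+1}$ | $q(0,j,0,10),\ q(1,j,0,10),\dots,q(N,j,0,10)$ |

At a station of an address $a$, the entry agent for $(j,s,\sigma)$ lists the four relays $q(t,j,s,\cdot)$ for $t=1,\dots,N$ in turn. Within each group of four she puts $q(t,j,s,\gamma_{t,a,j,s}(\sigma))$ first and the others in a fixed order. Call these the *leaf agents*.

Finally, put $o_0=q(N,1,3b,00)$ and $o_1=q(N,1,3b,10)$. In the next table, $1\le s\le3b$ and $\alpha$ is a bit. Relays not mentioned have arbitrary fixed rankings.

| Agent | Ranking begins |
|---|---|
| $q(0,j,s-1,\sigma)$ | $q(0,j,s,\sigma)$ |
| $q(t,j,s-1,\sigma)$, $t\ge1$ | $[\varepsilon,(j,s,\sigma)]$ |
| $q(t,j,3b,\alpha0)$, $t<N$ | $[\varepsilon,(j,\alpha)]$ |
| $q(t,j,3b,\alpha1)$ | $q(t,j,0,\alpha1)$ |
| $o_0$ | $q(N,1,0,00),\ o_0$ |
| $o_1$ | $q(N,1,0,00),\ u$ |
| each owner of $u$ | $o_1,\ u$ |

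There are $\sum_v\kappa_v=O(NL)$ stations with $O(Lb)$ agents each, and $O(NLb)$ relays. This gives the stated size.

Only leaf agents have rankings that depend on the input. Each uses a single value of $s$, and hence only $x$ or only $y$. This proves the first property. For the second, a leaf agent's favorite in $S$ lies in the first of her groups of four that meets $S$. Which group this is does not depend on the input. If no group meets $S$, her answer is fixed.

*Routes.* Assume now that the table is spread. Let $0\le t<N$, and let $v$ be a prefix of $a_t$. If $t$ is the $k$th index for which this holds, call the $k$th station of $v$ its *station for time $t$*. It exists because the table is spread.

The *route of lane $\lambda$ for time $t$* is the following sequence of agents. Go through the prefixes $v$ of $a_t$, from $\varepsilon$ up to the length of $\lambda$. At each, take the entry agent for $\lambda$ in the station for time $t$. If $\lambda$ is longer than $|v|$ and the next bit of $a_t$ is 0, also take that station's $f$-agent for $\lambda$. Distinct routes are disjoint.

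We remove cycles in *stages* $(t,j)$, for $0\le t<N$ and $1\le j\le L$, in lexicographic order. We claim that stage $(t,j)$ can remove exactly these agents:

- **(A)** all relays $q(t,j,\cdot,\cdot)$;
- **(B)** the routes of both write lanes $(j,\cdot)$ for time $t$ and, if $t\ge1$, the routes of all read lanes $(j,\cdot,\cdot)$ for time $t-1$;
- **(C)** in the station for time $t$ at the prefix of $a_t$ of length $j-1$, the agent $w$ and all $g$-agents, and also all $f$-agents if bit $j$ of $a_t$ is 1.

Assume this for all earlier stages, and let $R$ be the set of remaining types. Every agent in (A), (B) and (C) is still present. In particular, a route containing an $f$-agent of the station in (C) is removed only at a later stage.

We first check that each route in (B) is a path of $D(R)$ starting at the first remaining member of $[\varepsilon,\lambda]$. Let it be the route of $\lambda$ for time $t'$. The routes of $\lambda$ already removed are exactly those for times before $t'$. So at each prefix $v$ on the route, the first remaining member of $[v,\lambda]$ lies in the station for time $t'$.

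If $\lambda$ is longer than $|v|$, that station underwent (C) at the earlier stage $(t',|v|+1)$. When the next bit is 0, the entry agent points to her $f$-agent, who points into $[v0,\lambda]$ because the $g$-agents are gone. When the next bit is 1, the $f$-agent is gone, and the entry agent points into $[v1,\lambda]$. This verifies the path.

*One stage.* Let $\beta$ be bit $j$ of $a_t$. For $t\ge1$, the relay $q(t,j,s-1,\sigma)$ leads along its read route to a leaf agent at $a_{t-1}$. Her groups for earlier times have been removed, so she points to $q(t,j,s,\gamma_{t,a_{t-1},j,s}(\sigma))$. For $t=0$, the relays lead directly to one another with the state unchanged, and $\beta=0$.

Since the maps $\gamma$ are bijections, the relays in (A) and the read routes in (B) form four disjoint paths from level $s=0$ to level $s=3b$. The path from state $00$ ends in state $\beta0$. The path from $10$ ends in $(1-\beta)0$. The other two paths begin and end in $\{01,11\}$. Remove the following cycles in order.

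1. The path from $00$ continues along the route of write lane $(j,\beta)$, then to $w$, and back to $q(t,j,0,00)$.
2. The path from $10$ continues along the route of write lane $(j,1-\beta)$. Now $w$ is gone. If $\beta=0$, the path continues through $g_1,\dots,g_{p+1}$. If $\beta=1$, it goes directly to $g_{p+1}$. It then returns to $q(t,j,0,10)$.
3. If $\beta=1$, then $g_p$ and $f_p$ now point to each other. Remove this pair, then the pair $g_{p-1},f_{p-1}$, and so on down to $g_1,f_1$.
4. The ends of the two remaining paths point to the two starting relays. So these paths form one or two cycles.

Exactly (A), (B) and (C) have been removed, which completes the induction. Every vertex on these cycles has one outgoing arc. Each cycle is therefore a sink component when it is removed, and its trades are feasible.

*The outcome.* After the last stage, let $\beta$ be the target bit. The same argument, applied to the read routes for time $N-1$, gives a path from $q(N,1,0,00)$ to $o_\beta$. This agent points back to the start of the path. Remove that cycle.

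If $\beta=1$, every owner of $u$ now points to $u$. So $\{u\}$ is a segment whose owners keep their houses. Every other type has one owner with a strict ranking, so every later segment is a cycle. By Lemma 1, the strict core is nonempty.

If $\beta=0$, then $o_1$ points to $u$, and every owner of $u$ points to $o_1$. So $\{o_1,u\}$ is a segment. By Lemma 1, a strict core allocation must give type $o_1$ to every owner of $u$. With several owners this is impossible. With one owner, she trades. This proves the third property. ∎

We now fix the parameters. A table has $M=N^2L$ bits. Take $b=\lceil c_0\log M\rceil=\Theta(L)$, where $c_0$ is the constant in the lifting theorem below. Lemma 3 then uses at most $c_12^LL^3$ types, for some constant $c_1$. Let $L$ be the largest integer for which this is at most $m$. Then

$$N=\Theta(m/\log^3m),\qquad b=\Theta(\log m).$$

Reach exactly $m$ types by adding agents who each own a new type and rank it first. Everyone else ranks these types last. Give $u$ exactly $n-m+1$ owners. On spread tables, solving the task of Theorem 3 reveals the target bit.

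*Proof of Claim 1.* Suppose an algorithm solves the task with $Q$ questions in $r$ rounds. Encode each table bit $z$ by two copies of the string $(z,0,\dots,0)$. By the second property in Lemma 3, each question can be answered by reading one table entry, known in advance.

On random permutations, this finds the target bit with probability at least $2/3-1/128>0.65$. Lemma 2 gives $r\ge N/10$ or $Q\ge N^2/120$. ∎

For arbitrary messages we use the round-preserving randomized lifting theorem of Chattopadhyay et al. (2021, Section 5). We state it for the inner product on $b$ bits, whose discrepancy is at most $2^{-b/2}$.

**Lifting theorem.** *There is a constant $c_0$ such that the following holds for large $M$ and $b\ge c_0\log M$. For $x,y\in(\{0,1\}^b)^M$, let $G(x,y)\in\{0,1\}^M$ be the vector of blockwise inner products modulo 2. Let $\Pi$ be a public-coin two-party protocol on $(x,y)$ with $r$ rounds and $C\le2bM$ bits. Then there is a randomized algorithm that, on every $z\in\{0,1\}^M$, reads $O(C/b+1)$ bits of $z$ in $O(r)$ rounds. Its output is within total variation distance $1/200$ of the output of $\Pi$ on a uniform element of $G^{-1}(z)$.*

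*Proof of Claim 2.* Suppose a broadcast protocol solves the task with $C$ bits in $r$ rounds. By the first property in Lemma 3, two parties holding $x$ and $y$ can simulate it with $C$ bits in $2r$ rounds. They obtain the target bit with probability at least $2/3$ on every encoding of every spread table.

If $C>2bM$, then already $C\ge N^2b$. Otherwise apply the lifting theorem. On random permutations, the resulting algorithm finds the target bit with probability at least

$$\frac23-\frac1{200}-\frac1{128}>0.65.$$

By Lemma 2, $O(r)+O(C/b+1)/N\ge N/5$. Hence either $r=\Omega(N)=\Omega(m/\log^3m)$ or $C=\Omega(N^2b)=\Omega(m^2/\log^5m)$. ∎

## 5 Conclusion

Finding the strict core deterministically takes exactly $n+m-2$ questions in the worst case, whether indifferences are objective or arbitrary. Objective indifferences make the answers short and turn the final feasibility check into a count. With arbitrary ties, that check is a single flow computation.

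Asking so little requires a long conversation. When $n=O(m)$ and indifferences are objective, $O(m)$ rounds and $O(m\log m)$ bits suffice. A protocol with $o(m/\log^3m)$ rounds must, in the worst case, transmit as much as the entire preference profile, up to logarithmic factors. We leave open the exact powers of the logarithm, and whether the bound on bits can be raised to nearly $nm$ when $n$ is much larger than $m$.
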